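# Random Worthwhile Changes for Subanalytic Functions: A Sharp Condition on the Resistance to Change for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized inexact proximal method of Bento and Soubeyran with its subgradient test removed. An agent draws trial points at random and moves whenever the decrease of the objective $f$ covers the resistance to change $\lambda\Gamma[q(x,y)]$. Here $q$ is a quasi distance comparable with the norm, and $\Gamma$ is convex and increasing with $\Gamma[0]=\Gamma'[0]=0$. Let $f$ be subanalytic, lower semicontinuous and bounded below, and let the trial densities be uniformly bounded above and, near the current point, below. We prove that almost every bounded run has finite length provided that $\int_0^1\log(1/\Gamma[u])\,du<+\infty$. If $f$ is also continuous on a domain with dense interior, the limit is a variational trap within the search radius. The integral condition is sharp: for every $\Gamma$ violating it, there is a quasi distance for which the process diverges almost surely on a quartic polynomial in two variables. The main tool is a Łojasiewicz inequality in measure, which the Kurdyka-Łojasiewicz inequality cannot replace. For $\Gamma[u]=u^\alpha$, the linear and sublinear rates known for the proximal method remain valid, per accepted change, at strict local minimizers.

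**AMS Classification.** 90C56 · 49J52 · 32B20 · 65K10 · 91E10.

**Keywords.** Nonconvex optimization · Łojasiewicz inequality · Random search · Resistance to change · Variational traps

## 1 Introduction

The proximal point method was introduced by Martinet [1] and Rockafellar [2] for convex and monotone problems. Attouch and Bolte [3] showed that, without convexity, the Łojasiewicz inequality forces bounded proximal sequences to converge. Attouch et al. [4] reduced the argument, for Kurdyka-Łojasiewicz (KL) functions, to two tests on each step: a sufficient decrease, and a bound on a subgradient at the new point. Moreno et al. [5] replaced the norm by a quasi distance $q$. Bento and Soubeyran [6] treated a general perturbation $\Gamma[q]$, under a curvature condition on $\Gamma$, and estimated the speed of convergence in terms of $\Gamma$.

The motivation of [6] is the variational rationality approach of Soubeyran [7]. A change from $x$ to $y$ is *worthwhile* when $f(x)-f(y)\ge\lambda\Gamma[q(x,y)]$, and a *variational trap* is a position from which no change is worthwhile. The central problem, stated in [6, Section 4.1], is to decide when a succession of worthwhile changes ends in a trap.

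If resistance is strong, that is, $\Gamma'[0]>0$, finite length follows by telescoping; see [7, 8]. If $\Gamma'[0]=0$, worthwhile changes may circle forever. For this case, [6] and its sequel [9] also require every change to pass the subgradient test. This asks much of a boundedly rational agent in the sense of Simon [10]. It needs first order information, and for nonsmooth $f$ it may force the agent to land exactly on a kink.

In this paper we keep only the worthwhile test and ask what happens to *almost every* succession of changes. The agent tries points at random, with densities bounded above and locally bounded below, and accepts the worthwhile ones. For subanalytic $f$, and under the standing assumptions of Section 2, we show that bounded runs almost surely have finite length if

$$\int_0^1\log\frac1{\Gamma[u]}\,du<+\infty. \tag{1}$$

If $f$ is continuous on a domain with dense interior, the limit is a trap within the search radius (Theorem 3.2). Conversely, every $\Gamma$ that violates (1) admits an almost surely divergent example (Theorem 3.5). Condition (1) allows all powers $u^\alpha$, $\alpha>1$, and it allows $\exp(-u^{-p})$ exactly when $p<1$. We also obtain rates for power resistances (Theorem 3.3). For doubling $\Gamma$ and heavy-tailed trials, we obtain finite length under any step size rule (Theorem 3.4).

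The KL inequality is not enough for these results (Theorem 3.5). In the form given by Bolte et al. [11], it says that each point is close to *some* point of a lower sublevel set, and random trials may never find that point. We prove that, for subanalytic functions, each set is close to a part of the lower sublevel set of *proportionate volume* (Theorem 3.1). The proof uses resolution of singularities, a classical route to Łojasiewicz inequalities and volume asymptotics [12, 13, 14].

The closest probabilistic work concerns random search. Convergence of the values goes back at least to Solis and Wets [15]; see Zhou and Spall [16] for recent results with noise. With uniform trials and no resistance, our accepted points form the pure adaptive search of Zabinsky and Smith [17]. For methods with step size control, Gratton et al. [18], Glasmachers [19] and the preprint [20] obtain stationarity along subsequences, and [19] measures progress by the volume of sublevel sets. Stochastic KL analyses such as [21] use first order information. To our knowledge, Theorem 3.1 and the characterization (1) are new.

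Section 2 sets up the model. Section 3 proves the inequality in measure, the convergence theorems and their sharpness. Section 4 applies them to habit formation and loss aversion, and Section 5 concludes.

## 2 A Formulation by Worthwhile Changes

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. We write $[a<f\le b]$ for $\{x:a<f(x)\le b\}$, $\operatorname{vol}$ for Lebesgue measure, and $B(x,r)$ for the open Euclidean ball, with $B(x,+\infty)=\mathbb R^n$.

**Definition 2.1.** *A quasi distance is a map $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$.*

The following two assumptions are in force in the whole paper.

**Assumption 2.1.** *$q$ is a quasi distance, and $\beta_1\|x-y\|\le q(x,y)\le\beta_2\|x-y\|$ for some $\beta_1,\beta_2>0$ and all $x,y$.*

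**Assumption 2.2.** *$\Gamma:\mathbb R_+\to\mathbb R_+$ is convex, positive on $]0,+\infty[$, and $\Gamma[0]=\Gamma'[0]=0$.*

In particular, $q$ is continuous. The inverse $\gamma:=\Gamma^{-1}$ is increasing, concave and subadditive, and $s/\gamma(s)$ decreases to $0$ as $s\downarrow0$. We shall often use

$$\gamma(as)\le\max\{1,a\}\gamma(s)\quad(a\ge0),\qquad \Gamma[au]\le a\Gamma[u]\quad(0\le a\le1). \tag{2}$$

By Fubini's theorem, $\int_0^1\gamma(t)\,dt/t=\int_0^{\gamma(1)}\log(1/\Gamma[u])\,du$. So (1) is equivalent to

$$\int_0^1\frac{\gamma(t)}t\,dt<+\infty. \tag{3}$$

**Definition 2.2.** *For $x\in\operatorname{dom}f$ and $\lambda>0$, the set of worthwhile changes is*

$$W_\lambda(x):=\{y\ne x: f(x)-f(y)\ge\lambda\Gamma[q(x,y)]\}.$$

*The point $x$ is a variational trap of ratio $\lambda$ and radius $r$ if $W_\lambda(x)\cap B(x,r)=\emptyset$.*

For $r=+\infty$ this is the stability condition of [6, Section 4.1].

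## 3 A Random Descent Method for Subanalytic Functions: Convergence to a Variational Trap

### 3.1 Subanalytic functions and a Łojasiewicz inequality in measure

We call $f$ subanalytic if its graph is a subanalytic subset of $\mathbb R^{n+1}$. Analytic and semialgebraic functions are examples. An analytic function has *normal crossings* if, in suitable coordinates centered at any point, it is a monomial times a nonvanishing analytic function. We use three known facts.

**(S1)** The closure of a nonempty bounded subanalytic set $S$ is subanalytic, and $\dim(\bar S\setminus S)<\dim S$. If a map is analytic near a closed cube, the fibers of its restriction to the open cube have a bounded number of connected components. See [12, 22].

**(S2)** A compact subanalytic set is the image of a compact real analytic manifold of the same dimension under an analytic map. See [12, Theorem 0.1].

**(S3)** (Hironaka) Let $h$ be a nonzero analytic germ at a point of $\mathbb R^n$. There is a proper analytic map $g$ from an $n$-dimensional manifold onto a neighborhood of that point such that $h\circ g$ and $\det Dg$ have normal crossings in common coordinates. See [13] or [14, Theorem 2.3].

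**Lemma 3.1.** *Let $f$ be subanalytic, $K$ a closed ball and $c\in\mathbb R$. There are $\eta\in\,]0,1]$ and finitely many charts $(\pi,Q,a,b)$ with the properties below. Here $Q=\,]0,\varepsilon[^n$ with $\varepsilon\le1$, the map $\pi$ is an $\mathbb R^n$-valued power series converging near $[-\varepsilon,\varepsilon]^n$, and $a\neq 0$ and $b$ are multi-indices.*

*i) For almost every $u\in Q$, we have $\pi(u)\in K$ and $f(\pi(u))=c+u^a$.*

*ii) On $Q$, the ratio $|\det D\pi(u)|/u^b$ lies between two positive constants, and the fibers of $\pi$ have bounded cardinality.*

*iii) The sets $\pi(Q)$ cover $K\cap[c<f<c+\eta]$ up to a null set.*

*Proof.* We may take $c=0$. Let $S$ be the graph of $f$ over $K\cap[0<f<1]$. If $\dim S<n$, no chart is needed. Otherwise (S2) gives a compact $n$-dimensional manifold $N$ and an analytic map $(\pi,F):N\to\mathbb R^n\times\mathbb R$ with image $\bar S$.

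Discard the components of $N$ on which $\pi$ has rank less than $n$ everywhere; their images under $\pi$ are null. On the other components, $\det D\pi$ vanishes only on a null set, so preimages of null sets are null. By (S1), the projection of $\bar S\setminus S$ to $\mathbb R^n$ is null. Hence $\pi\in K$ and $F=f\circ\pi>0$ almost everywhere on $N$.

Apply (S3) to $F\det D\pi$ near each point of $N$, and compose $\pi$ and $F$ with the resulting maps. Factors of a function with normal crossings have normal crossings in the same coordinates. Thus, near each point, $F$ and $\det D\pi$ become units times monomials $u^a$ and $u^b$. If $a\ne0$, we multiply a coordinate $u_j$ with $a_j>0$ by a unit to obtain $F=|u^a|$.

By compactness and properness, finitely many small coordinate cubes suffice to cover $N$. On those with $a=0$, the function $F$ is bounded below by some $\eta\in\,]0,1]$, and we discard them. Split the remaining cubes into open orthants and change the signs of the coordinates. This gives i), iii) and the first part of ii). The fibers of $\pi$ in $Q$ are discrete, so (S1) bounds their cardinality. □

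**Definition 3.1.** *The function $f$ satisfies the Łojasiewicz inequality in measure on a Borel set $K$, at level $c$, with exponent $\theta\in[0,1[$, if there are $\eta\in\,]0,1]$ and $L\ge1$ with the following property. Whenever $0<t<\eta$, $0<\delta\le s\le t/4$ and $A\subset K\cap[c+t-\delta<f\le c+t]$ is a Borel set,*

$$\operatorname{vol}(A)\le L\,\frac\delta s\,\operatorname{vol}(A_{t,s}),\qquad A_{t,s}:=\{y: f(y)\le c+t-s,\ \operatorname{dist}(y,A)\le Lst^{-\theta}\}. \tag{4}$$

**Theorem 3.1.** *Let $f$ be subanalytic and let $K$ be a closed ball.*

*i) At every level $c$, the function $f$ satisfies the Łojasiewicz inequality in measure on $K$ with some exponent $\theta\in[0,1[$.*

*ii) Suppose that $\bar x\in K\cap\operatorname{dom}f$ and $f(x)-f(\bar x)\ge c_0\|x-\bar x\|^\ell$ on $K$, with $c_0>0$ and $\ell\ge1$. Then at the level $f(\bar x)$ one can take $\theta=1-1/\ell$.*

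*Proof.* Take the charts of Lemma 3.1; if there are none, the claim is trivial. Let $t,s,\delta,A$ be as in Definition 3.1. Below, $C$ denotes constants that depend only on the charts.

For each chart and each $j$ with $a_j>0$, consider

$$E:=\{u\in Q:\ \pi(u)\in A,\ t-\delta<u^a\le t,\ u_j\le u_i\text{ whenever }a_i>0\}.$$

The finitely many sets $\pi(E)$ cover $A$ up to a null set. By the area formula, one of them satisfies $\operatorname{vol}(A)\le C\int_Eu^b\,du$. Fix it.

For $\varrho\in[1/2,1]$, let $S_\varrho:Q\to Q$ multiply $u_j$ by $\varrho^{1/a_j}$ and leave the other coordinates fixed. Then

$$(S_\varrho u)^a=\varrho u^a,\qquad\int_{S_\varrho E}u^b\,du=\varrho^{(b_j+1)/a_j}\int_Eu^b\,du. \tag{5}$$

On $E$ we have $u_j\le t^{1/|a|}$, where $|a|=\sum_ia_i$. Let $1-\theta$ be the least value of $1/|a|$ over all charts. Since $\pi$ is Lipschitz on $Q$,

$$\|\pi(S_\varrho u)-\pi(u)\|\le C(1-\varrho)\,t^{1-\theta},\qquad u\in E. \tag{6}$$

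Put $\varrho_i:=1-(s+i\delta)/t$ for $i=0,\dots,\lfloor s/\delta\rfloor$, so that $1-\varrho_i\le2s/t\le1/2$. On $S_{\varrho_i}E$, the monomial $u^a$ takes its values in $]t-s-(i+1)\delta,\ t-s-i\delta]$. These sets are therefore pairwise disjoint, and there are at least $s/\delta$ of them.

By (6) and Lemma 3.1 i), $\pi$ maps almost every point of their union into $A_{t,s}$, provided that $L$ is large. The area formula, Lemma 3.1 ii) and (5) give

$$\frac s\delta\int_Eu^b\,du\le C\sum_i\int_{S_{\varrho_i}E}|\det D\pi|\,du\le C\operatorname{vol}(A_{t,s}).$$

This proves i).

For ii), it suffices to prove (6) with $1-\theta=1/\ell$. By Lemma 3.1 i) and continuity, $\|\pi(u)-\bar x\|\le C(u^a)^{1/\ell}$ on $Q$. Let $u_i\downarrow0$ with the other coordinates fixed. This shows that the series $\pi-\bar x$ contains no power of $u_i$ below $e_i:=\lceil a_i/\ell\rceil$. So $\pi-\bar x$ is divisible by $u^e$, and

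$$\|u_j\partial_j\pi(u)\|\le Cu^e\le C(u^a)^{1/\ell},\qquad u\in Q.$$

Integrating along $\varrho\mapsto S_\varrho u$ gives the required form of (6). □

**Remark 3.1.** Let $\bar x$ be a strict local minimizer at which $f$ has KL exponent $\theta$. That is, for some $\chi(s)=c_1s^{1-\theta}$,

$$\chi'(f(x)-f(\bar x))\operatorname{dist}(0,\partial f(x))\ge1$$

whenever $x$ is near $\bar x$ and $f(x)-f(\bar x)$ is positive and small, where $\partial f$ is the limiting subdifferential. It is well known that the growth condition in ii) then holds near $\bar x$ with $\ell=1/(1-\theta)$.

Indeed, suppose that $\chi(f(x)-f(\bar x))<\|x-\bar x\|/2$ with $x$ close to $\bar x$. Ekeland's principle gives a local minimizer $x'$ of $\chi(f-f(\bar x))+\frac12\|\cdot-x'\|$ with $f(x')\le f(x)$ and $\|x'-x\|<\|x-\bar x\|$. Then $x'\ne\bar x$, and the KL inequality fails at $x'$. So, at a strict local minimizer of a subanalytic function, every KL exponent is also an exponent in measure.

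### 3.2 The algorithm

Let $\{\mathcal F_k\}$ be a filtration, which represents the experience of the agent.

**Algorithm 3.1.** *Take $x^0\in\operatorname{dom}f$ and $0<\bar\lambda\le\tilde\lambda<+\infty$. For $k=0,1,\dots$, choose an $\mathcal F_k$-measurable $\lambda_k\in[\bar\lambda,\tilde\lambda]$. Draw an $\mathcal F_{k+1}$-measurable trial $y^k$ with conditional density $p_k$ given $\mathcal F_k$, and set*

$$x^{k+1}:=\begin{cases}y^k,&\text{if }y^k\in W_k:=W_{\lambda_k}(x^k),\\ x^k,&\text{otherwise.}\end{cases}$$

Let $N_k$ be the number of changes among the first $k$ trials, and let $z^j$ be the position after $j$ changes. Thus $x^k=z^{N_k}$.

**Assumption 3.1.** *There are constants $m,M>0$ and $r\in\,]0,+\infty]$ such that, for all $k$, $p_k\le M$ on $\mathbb R^n$ and $p_k\ge m$ on $B(x^k,r)\cap[f\le f(x^0)]$.*

Uniform trials in $B(x^k,r)$, with $r$ finite, satisfy this assumption. If $[f\le f(x^0)]$ is bounded, Gaussian trials centered at $x^k$ with a fixed variance satisfy it with $r=+\infty$.

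Define

$$W^-(x):=\{y\in B(x,r)\setminus\{x\}: f(x)-f(y)\ge\tilde\lambda\Gamma[\beta_2\|y-x\|]\},$$

$$W^+(x):=\{y: f(x)-f(y)\ge\bar\lambda\Gamma[\beta_1\|y-x\|]\},\qquad v(x):=\operatorname{vol}(W^-(x)).$$

Then $W^-(x^k)\subset W_k\subset W^+(x^k)$. The function $v$ is Borel by Fubini's theorem. It is bounded on sublevel sets because $f$ is bounded below.

### 3.3 Convergence and speed of convergence

Until the end of Proposition 3.1, let Assumption 3.1 hold and let $f$ satisfy Definition 3.1 with data $K,c,\theta,\eta,L$. Put $D:=K\cap[c<f<c+\eta]$. Fix $\varepsilon_0\in\,]0,1]$ with

$$(1+L)\beta_2\varepsilon_0\le\min\{1,1/(8\tilde\lambda)\},\qquad(1+L)\varepsilon_0\gamma(1)<r. \tag{7}$$

For $0<t\le\eta$, define

$$\sigma(t):=\max\{s\in\,]0,t]: s\le\varepsilon_0t^\theta\gamma(s)\},\qquad G(t):=\int_t^\eta\frac{d\tau}{\sigma(\tau)},$$

$$\varphi(t):=\int_0^t\max\Big\{\frac{\gamma(\tau)}\tau,\tau^{-\theta}\Big\}\,d\tau.$$

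The function $\sigma$ is positive and nondecreasing. We shall see that, at height $t$ above $c$, changes achieve in the long run a decrease of at least the order of $\sigma(t)$. Since $G(t)\ge\log(\eta/t)$, the function $G$ has a decreasing inverse $T:[0,+\infty[\,\to\,]0,\eta]$.

Under (1), $\varphi$ is finite and concave by (3). Either $\sigma(t)=t$, or equality holds in the constraint defining $\sigma(t)$. In both cases,

$$\gamma(\sigma(t))/\sigma(t)\le\varphi'(t)/\varepsilon_0. \tag{8}$$

The next lemma expresses that a change which gains little usually leads to a point with many more worthwhile changes.

**Lemma 3.2.** *There is $\Lambda>0$ such that $g(t):=\sigma(t)^ne^{-\Lambda G(t)}$ satisfies*

$$\int_{W^+(x)\cap D}\frac{g(f(y)-c)}{v(y)}\,dy\le\frac m{2M}\,g(f(x)-c),\qquad x\in D. \tag{9}$$

*Proof.* We may take $c=0$. Let $t=f(x)$. For Borel sets $I\subset\,]0,t]$, let $\nu(I)$ be the integral of $1/v$ over $W^+(x)\cap D\cap f^{-1}(I)$.

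Fix $\tau\in\,]0,t]$, write $\sigma=\sigma(\tau)$, and take $0<\delta\le\sigma/8$. Let $A\subset K\cap[\tau-\delta<f\le\tau]$ be a Borel set of diameter at most $\varepsilon_0\gamma(\sigma)$. If $y\in A$ and $y'\in A_{\tau,\sigma/4}$, then

$$\|y'-y\|\le\varepsilon_0\gamma(\sigma)+L\sigma\tau^{-\theta}\le(1+L)\varepsilon_0\gamma(\sigma)<r.$$

By (2) and (7),

$$\tilde\lambda\Gamma[\beta_2\|y'-y\|]\le\sigma/8<f(y)-f(y').$$

Thus $A_{\tau,\sigma/4}\subset W^-(y)$ for every $y\in A$. Now (4) gives $v(y)\ge\sigma\operatorname{vol}(A)/(4L\delta)$ on $A$, so that

$$\int_A\frac{dy}{v(y)}\le\frac{4L\delta}\sigma. \tag{10}$$

By (2), every $y\in W^+(x)$ with $f(y)>\tau-\delta$ satisfies

$$\beta_1\|y-x\|\le\max\{1,1/\bar\lambda\}\Big(1+\frac{t-\tau}\sigma\Big)\gamma(\sigma).$$

So $W^+(x)\cap K\cap[\tau-\delta<f\le\tau]$ splits into at most a constant times $(1+(t-\tau)/\sigma)^n$ sets to which (10) applies. Hence, with $C_1$ independent of $x,\tau,\delta$,

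$$\nu(]\tau-\delta,\tau])\le\delta\,h(\tau),\qquad h(\tau):=\frac{C_1}{\sigma(\tau)}\Big(1+\frac{t-\tau}{\sigma(\tau)}\Big)^n.$$

The function $h$ is nonincreasing, so $\delta h(\tau)\le\int_{\tau-\delta}^\tau h$. Subdividing intervals, we conclude that $\nu\le h(\tau)\,d\tau$ on $]0,t]$.

Put $u:=G(\tau)-G(t)$. Since $u\ge(t-\tau)/\sigma(t)$, we have $\sigma(\tau)+t-\tau\le\sigma(t)(1+u)$. Therefore, for $\Lambda>n$,

$$\int g\,d\nu\le C_1\int_0^t(\sigma(\tau)+t-\tau)^ne^{-\Lambda G(\tau)}\frac{d\tau}{\sigma(\tau)}\le C_1g(t)\int_0^{\infty}(1+u)^ne^{-\Lambda u}\,du\le\frac{C_1g(t)}{\Lambda-n}.$$

Take $\Lambda=n+2MC_1/m$. □

**Proposition 3.1.** *Let $\mathcal E$ be the event that there are infinitely many changes and $x^k\in D$ for all large $k$. There are constants $\kappa,C>0$ such that, almost surely on $\mathcal E$ and for all large $j$:*

*i) $f(z^j)-c\le2T(\kappa j)$;*

*ii) if (1) holds, then $\sum_{i>j}q(z^i,z^{i+1})\le C\varphi(T(\kappa j))$.*

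*Proof.* Put $\Phi:=g(f-c)/v\in\,]0,+\infty]$ on $D$. Fix $k_0$. For $k\ge k_0$, define $Z_k:=2^{N_k}\Phi(x^k)$ if $x^{k_0},\dots,x^k\in D$, and $Z_k:=0$ otherwise.

The conditional probability $P_k$ of a change at trial $k$ is at least $mv(x^k)$. So, when $0<Z_k<+\infty$, we have $P_k\Phi(x^k)\ge mg(f(x^k)-c)$, and (9) gives

$$\mathbb E[Z_{k+1}\mid\mathcal F_k]\le2^{N_k}\Big((1-P_k)\Phi(x^k)+2M\int_{W^+(x^k)\cap D}\Phi\Big)\le Z_k.$$

Thus, for every integer $l$, the process $Z_k\mathbf 1_{\{Z_{k_0}\le l\}}$ is a nonnegative supermartingale, and so it is almost surely bounded [23].

By (9), a change from $D$ into $D$ almost surely lands where $\Phi<+\infty$. Hence, almost surely on $\mathcal E$, there is a $k_0$ with $Z_{k_0}<+\infty$ after which the sequence stays in $D$. Write $t_j:=f(z^j)-c$. Since $v$ is bounded on $D$, we obtain

$$g(t_j)=O(2^{-j}). \tag{11}$$

We have both $G(t/2)\ge t/(2\sigma(t))$ and $G(t/2)\ge\log(2\eta/t)$. Together they give $1/\sigma(t)\le\eta^{-1}e^{2G(t/2)}$, and hence

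$$g(t)\ge\eta^ne^{-(\Lambda+2n)G(t/2)}.$$

Put $\kappa:=1/(2\Lambda+4n)$. Since $\log 2>1/2$, (11) yields $G(t_j/2)\ge\kappa j$ for large $j$. This is i).

For ii), put $T_i:=T(\kappa i)$ and $\Delta_i:=t_i-t_{i+1}$. Since the changes are worthwhile, $q(z^i,z^{i+1})\le\max\{1,1/\bar\lambda\}\gamma(\Delta_i)$. By (2), (8), item i) and the concavity of $\varphi$, for large $i$,

$$\gamma(\Delta_i)\le\gamma(\sigma(T_i))+\frac{\varphi'(T_i)\Delta_i}{\varepsilon_0}\le\gamma(\sigma(T_i))+\frac2{\varepsilon_0}\big(\varphi(t_i/2)-\varphi(t_{i+1}/2)\big).$$

The last terms, summed over $i>j$, contribute at most $2\varphi(T_j)/\varepsilon_0$. Finally, $\gamma\circ\sigma\circ T$ is nonincreasing, so

$$\sum_{i>j}\gamma(\sigma(T_i))\le\frac1\kappa\int_{\kappa j}^\infty\gamma(\sigma(T(u)))\,du=\frac1\kappa\int_0^{T_j}\frac{\gamma(\sigma(t))}{\sigma(t)}\,dt\le\frac{\varphi(T_j)}{\kappa\varepsilon_0}.\qquad\square$$

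We can now prove the main result.

**Theorem 3.2.** *Let $f$ be subanalytic, and let Assumption 3.1 and condition (1) hold. Almost surely, if the sequence $\{x^k\}$ of Algorithm 3.1 is bounded, then*

$$\sum_{k=0}^{+\infty}q(x^k,x^{k+1})<+\infty, \tag{12}$$

*and it converges to a point $x^*$.*

*Suppose, in addition, that $f$ is continuous on $\operatorname{dom}f$ and that the interior of $\operatorname{dom}f$ is dense in $\operatorname{dom}f$. Put $\lambda_*:=\liminf\lambda_k$. Then, almost surely on the same event,*

$$f(x^*)-f(y)\le\lambda_*\Gamma[q(x^*,y)],\qquad y\in B(x^*,r). \tag{13}$$

*In particular, $x^*$ is a variational trap of radius $r$ for every ratio $\lambda>\lambda_*$, and $0\in\partial f(x^*)$.*

*Proof.* Let $K$ be a closed ball centered at $0$ with integer radius. Theorem 3.1 gives a number $\eta_c$ for each level $c$. Countably many of the intervals $[c,c+\eta_c[$ cover $\mathbb R$. Indeed, the union of the open intervals $]c,c+\eta_c[$ is the union of countably many of them. The points $c$ outside this union have pairwise disjoint open intervals, so there are only countably many such points.

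Letting $K$ vary, we get countably many sets $D$ to which Proposition 3.1 applies. If there are finitely many changes, (12) is clear. Otherwise $f(x^k)$ decreases to a finite limit that it never attains. A bounded sequence then stays eventually in one of these sets $D$, and (12) follows from Proposition 3.1 ii). By Assumption 2.1, the sequence converges.

Under the additional hypotheses, lower semicontinuity gives $x^*\in\operatorname{dom}f$, and so $f(x^k)\downarrow f(x^*)$. Let $B\subset\operatorname{dom}f$ be a closed ball with rational center and positive rational radius. Whenever $B\subset W_k\cap B(x^k,r)$, the conditional probability that $x^{k+1}\in B$ is at least $m\operatorname{vol}(B)$. We apply the conditional Borel-Cantelli lemma [23] to each of these countably many balls. Almost surely, if the inclusion holds infinitely often, then $B$ is visited.

Suppose that (13) fails. By continuity and density, there is such a ball $B\subset B(x^*,r)$ with

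$$\max_{y\in B}\{f(y)+\lambda_*\Gamma[q(x^*,y)]\}<f(x^*).$$

Along a subsequence with $\lambda_k\to\lambda_*$, we eventually have $B\subset W_k\cap B(x^k,r)$. So $B$ is visited, which contradicts $f(x^k)\ge f(x^*)$. This proves (13).

Since $\Gamma'[0]=0$, (13) gives $f(y)\ge f(x^*)-o(\|y-x^*\|)$. Hence $0\in\partial f(x^*)$. □

**Remark 3.2.** The proof of (12) uses $W_k$ only through $W^-(x^k)\subset W_k\subset W^+(x^k)$, up to the value of the constants. So the length remains finite if the quasi distance varies with experience, as long as $\beta_1$ and $\beta_2$ stay fixed.

**Theorem 3.3.** *Let $\Gamma[u]=u^\alpha$ with $\alpha>1$, and let Assumption 3.1 hold. Let $f$ satisfy the Łojasiewicz inequality in measure on $K$, at level $c$, with exponent $\theta$. Almost surely on the event $\mathcal E$ of Proposition 3.1, the sequence has a limit $x^*$, and:*

*i) if $\alpha(1-\theta)\ge1$, then $q(x^*,z^j)=O(Q^j)$ for some $Q\in\,]0,1[$;*

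*ii) if $\alpha(1-\theta)<1$, then*

$$f(z^j)-c=O\Big(j^{-\frac{\alpha-1}{1-\alpha(1-\theta)}}\Big),\qquad q(x^*,z^j)=O\Big(j^{-\frac{(\alpha-1)(1-\theta)}{1-\alpha(1-\theta)}}\Big).$$

*In particular, let $f$ be subanalytic with a strict local minimizer $\bar x$ of KL exponent $\theta$. Then these rates hold, with $c=f(\bar x)$, for almost every run with infinitely many changes and $(x^k,f(x^k))\to(\bar x,f(\bar x))$.*

*Proof.* Here $\sigma(t)=\min\{t,(\varepsilon_0t^\theta)^{\alpha/(\alpha-1)}\}$. In case i), $\sigma(t)/t$ is bounded below. So $T$ decays exponentially, and $\varphi(t)=O(t^{1/\alpha})$. In case ii),

$$G(t)=O\big(t^{-(1-\alpha(1-\theta))/(\alpha-1)}\big),\qquad\varphi(t)=O(t^{1-\theta}).$$

Both items now follow from Proposition 3.1 and Assumption 2.1. The last statement follows from Theorem 3.1 ii) and Remark 3.1. □

**Remark 3.3.** These are the linear and sublinear rates of [6, Theorem 3.2], and of [3] when $\alpha=2$. Here the implied constants are random, and $j$ counts changes; trials are counted in Proposition 4.2. Away from strict local minimizers, we do not claim that the exponent in measure equals the KL exponent.

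Assumption 3.1 keeps the scale of the trials away from zero. This restriction can be dropped for heavy-tailed trials when $\Gamma$ is *doubling*, that is, when $\Gamma[2u]/\Gamma[u]$ is bounded near $0$. A doubling $\Gamma$ is bounded below by a power near $0$, so it satisfies (1).

**Theorem 3.4.** *Let $f$ be subanalytic and $\Gamma$ doubling. Instead of Assumption 3.1, suppose that, for a constant $H\geq 1$ and all $k$,*

$$p_k(y)\le Hp_k(y')\qquad\text{whenever }\|y'-x^k\|\le2\|y-x^k\|. \tag{14}$$

*Then, almost surely, (12) holds if $\{x^k\}$ is bounded.*

*Proof.* By the covering argument of Theorem 3.2, it suffices to show that the changes from a fixed set $D$ into itself have finite expected total length.

Let $x=x^k\in D$ and $t=f(x)-c$, and put $\Delta(y):=\min\{t,f(x)-f(y)\}$. The set $W_k\cap D$ lies within distance $R:=\gamma(t/\bar\lambda)/\beta_1$ of $x$. For $d\in2^{\mathbb Z}$ with $d\le R$, put $s_d:=\min\{t/4,dt^\theta/L\}$. By (2), there is a constant $C$ such that

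$$d\le C\varphi'(t)s_d. \tag{15}$$

By doubling, we can fix $\varepsilon\in\,]0,1]$ with $\varepsilon\tilde\lambda\Gamma[3\beta_2d]\le\bar\lambda\Gamma[\beta_1d]$ for all $d\le\gamma(1/\bar\lambda)/\beta_1$. Let

$$A^d:=\{y\in W_k\cap D:\ d\le\|y-x\|<2d,\ \Delta(y)<\varepsilon s_d\}.$$

By (15), points of $W_k\cap D$ outside these sets satisfy $\|y-x\|\le(2C/\varepsilon)\varphi'(t)\Delta(y)$.

Suppose that $A^d\ne\emptyset$. Then $\bar\lambda\Gamma[\beta_1d]\le\varepsilon s_d$, so $\tilde\lambda\Gamma[3\beta_2d]\le s_d$. The set $(A^d)_{t,s_d}$ lies within distance $3d$ of $x$, and is therefore contained in $W_k\cap[\Delta\ge s_d]$. Applying (4) once and (14) twice, we get

$$\int_{A^d}p_k\le LH^2\int_{W_k\cap[\Delta\ge s_d]}p_k.$$

Multiply by $2d$ and sum over $d$. By (15), the values of $d$ with $s_d\le\Delta(y)$ add up to at most $2C\varphi'(t)\Delta(y)$. Altogether, for a constant $C'$,

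$$\int_{W_k\cap D}\|y-x\|\,p_k(y)\,dy\le C'\int_{W_k}\varphi'(t)\Delta\,p_k\le C'\int_{W_k}\big(\varphi(t)-\varphi(t-\Delta)\big)p_k.$$

After taking expectations, the right-hand sides telescope in $k$, and their sum is at most $C'\varphi(\eta)$. □

**Remark 3.4.** Condition (14) holds for $y^k=x^k+\rho_k\xi_k$, where $\xi_k$ is a standard multivariate Cauchy vector independent of $\mathcal F_k$, and $\rho_k>0$ is *any* $\mathcal F_k$-measurable step size. In this generality the limit need not be critical, since the step sizes may collapse; compare [24].

### 3.4 Sharpness

On the annulus $\mathcal A:=\{x\in\mathbb R^2:|\|x\|^2-1|\le1/2\}$, use the coordinates $w=\|x\|^2-1$ and the polar angle $\omega$. The area element is $\frac12\,dw\,d\omega$. For $\mu\ge1$ and $x,x'\in\mathcal A$, put

$$q_\mu(x,x'):=\max\Big\{|w'-w|,\ \min_{u\equiv\omega'-\omega\ (\mathrm{mod}\ 2\pi)}\max\{u,-\mu u\}\Big\}.$$

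So turning clockwise costs $\mu$ times as much as turning counterclockwise. This is a quasi distance on $\mathcal A$ which satisfies the bounds of Assumption 2.1 for some $\beta_1,\beta_2$. It extends to a quasi distance on $\mathbb R^2$ with the same bounds, namely

$$\min\Big\{\beta_2\|x-y\|,\ \inf_{x',y'\in\mathcal A}\big(\beta_2\|x-x'\|+q_\mu(x',y')+\beta_2\|y'-y\|\big)\Big\}.$$

**Theorem 3.5.** *Run Algorithm 3.1 with $q=q_\mu$, $\lambda_k=1$ and independent uniform trials in $\mathcal A$, from a point with $|w|>0$ small enough. Consider either of the following cases:*

*a) $f(x)=(\|x\|^2-1)^2$, and $\Gamma$ violates (1);*

*b) $f(x)=1/\log(1/\min\{|w|,1/2\})$, with $f=0$ on the unit circle, and $\Gamma[u]=u^2$.*

*Then $\{x^k\}$ is bounded and almost surely has infinite length. If $\mu>1$, then almost surely every point of the unit circle is an accumulation point.*

In both cases Assumption 3.1 holds with $r=+\infty$. Case a) shows that (1) is necessary in Theorem 3.2. In case b), $f$ is a continuous KL function: its gradient is bounded away from zero on $0<|w|<1/2$, and $f$ is maximal where $|w|\ge1/2$. So subanalyticity cannot be replaced by the KL property.

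*Proof.* Write $f=\psi(|w|)$ and $R(w,w'):=\gamma(\psi(|w|)-\psi(|w'|))$ for $|w'|\le|w|$. Start so close to the circle that $R\le1$ along the process. Up to a null set, the worthwhile changes from $(w,\omega)$ are the points $(w',\omega')$ with

$$w'\in I(w):=\{w':\psi(|w'|)+\Gamma[|w'-w|]\le\psi(|w|)\},\qquad\omega'-\omega\in R(w,w')\,[-1/\mu,1].$$

Let $(w_j,\omega_j)$ be the coordinates of $z^j$, with the angle lifted to $\mathbb R$. Then $\{w_j\}$ is a Markov chain whose transition density is proportional to $R(w,\cdot)$ on $I(w)$. Moreover,

$$\omega_{j+1}-\omega_j=R_j\xi_j,\qquad R_j:=R(w_j,w_{j+1}), \tag{16}$$

where the $\xi_j$ are independent, uniform on $[-1/\mu,1]$, and independent of $\{w_j\}$.

In case a), $I(w)$ is an interval containing $w$, by convexity. Since $\Gamma'[0]=0$, it contains all short moves towards $0$, uniformly for $|w|$ bounded below. In case b), $I(w)\supset[-|w|/2,|w|/2]$ for small $|w|$. So in both cases, while $|w_j|$ exceeds a given positive number, it decreases by a fixed amount with probability bounded below. Almost surely, therefore, there are infinitely many changes and $0\ne w_j\to0$.

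We claim that, for $0<a\le|w|$ and $0<\varepsilon\le1/4$, one transition from $w$ satisfies

$$\mathbb P(|w'|\le\varepsilon a)\le16\sqrt\varepsilon\;\mathbb P(|w'|\le a). \tag{17}$$

If the left side is positive, then $I(w)$ contains the points with the sign of $w$ and $a/4\le|w'|\le a/2$. These have weight at least $(a/4)R(w,a/2)$.

Now let $0<|w'|\le a/4$. In case a), (2) gives $R(w,w')\le\frac43R(w,a/2)$. In case b),

$$\frac{R(w,w')^2}{R(w,a/2)^2}\le\frac{\log(|w|/|w'|)}{\log(2|w|/a)}\le\log_2\frac a{|w'|}.$$

In both cases $R(w,w')\le\sqrt{a/|w'|}\,R(w,a/2)$. So the points with $|w'|\le\varepsilon a$ have weight at most $4a\sqrt\varepsilon\,R(w,a/2)$, which proves (17).

Put $j_0=0$ and $u_i:=|w_{j_i}|$, where $j_{i+1}$ is the first $j$ with $|w_j|\le u_i/2$. Summing (17) over the possible values of $j_{i+1}$ gives

$$\mathbb P(u_{i+1}\le\varepsilon u_i/2\mid w_0,\dots,w_{j_i})\le16\sqrt\varepsilon.$$

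So the conditional expectations of $(u_i/u_{i+1})^{1/4}$ are bounded by a constant. By Markov's inequality and the Borel-Cantelli lemma, there is $B>0$ such that, almost surely, $u_i\ge e^{-Bi}$ for large $i$.

Since $\gamma$ is subadditive,

$$\sum_{j_i\le j<j_{i+1}}R_j\ge\gamma\big(\psi(u_i)-\psi(u_i/2)\big).$$

In case a), the right side is eventually at least $\frac34\gamma(e^{-2Bi})$, which is not summable because (3) fails. In case b), it is eventually at least a constant times $1/i$. Hence $S_j:=R_0+\dots+R_j\to+\infty$ almost surely.

As $R_j\le1$, we have $\sum R_j^2/S_j^2<+\infty$. Conditionally on $\{w_j\}$, Kolmogorov's strong law gives

$$\frac1{S_j}\sum_{i\le j}R_i|\xi_i|\to\mathbb E|\xi_0|>0,\qquad\frac{\omega_{j+1}-\omega_0}{S_j}\to\frac12\Big(1-\frac1\mu\Big).$$

The first limit shows that the length is infinite. If $\mu>1$, the second shows that $\omega_j\to+\infty$. Since $R_j\to0$ and $w_j\to0$, every point of the circle is then an accumulation point. □

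**Remark 3.5.** In Theorem 3.2, "almost surely" cannot be omitted for any $\Gamma$. For $f=w^2$, go from $w$ to $w/2$ in $N$ equal steps, turning by $2\pi/N$ at each one. Each step gains at least $w^2/(2N)$ and costs at most $\Gamma[2\pi/N]=o(1/N)$. So worthwhile changes can make a full turn during every halving of $w$.

## 4 Application. Habits Formed by Trial and Error, and the Loss Aversion Effect

### 4.1 An example

Consider the firm of [6, Section 4.2]. Its workforce is $x\in\mathbb R^n_+$, and $f$ is its residual profit, equal to $+\infty$ outside $\mathbb R^n_+$. Hiring and firing costs are

$$q(x,y)=\sum_i\big(h^i_+\max\{y_i-x_i,0\}+h^i_-\max\{x_i-y_i,0\}\big),\qquad h_\pm^i>0.$$

Suppose that $f$ is continuous and semialgebraic on $\mathbb R^n_+$, with bounded sublevel sets, and that (1) holds. A manager examines Gaussian perturbations of the workforce, with a fixed variance, and adopts the worthwhile ones. By Theorem 3.2, the total amount of hiring and firing is almost surely finite. The workforce tends to a routine from which no reorganization, however large, is worthwhile at any ratio above $\lambda_*$. The manager solves no subproblem and evaluates no marginal profit.

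### 4.2 Very weak resistance and loss aversion

We read the asymmetry of $q$ as a form of loss aversion [25]: giving up a unit costs more than acquiring it. When resistance is very weak, this asymmetry can decide whether a habit forms at all.

**Proposition 4.1.** *Let $\Gamma[u]=\exp(-u^{-p})$ for small $u>0$.*

*i) Let $0<p<1$. Under all the hypotheses of Theorem 3.2, almost every bounded run converges to a local minimizer of $f$.*

*ii) Let $1\le p<2$. The process of Theorem 3.5 a) converges almost surely if $\mu=1$, and diverges almost surely for every $\mu>1$.*

*Proof.* i) Condition (1) holds. Suppose that the limit $x^*$ is not a local minimizer. The curve selection lemma [12], applied to the graph of $f$, gives a curve $y(s)$ with $\|y(s)-x^*\|=O(s)$ and $f(x^*)-f(y(s))\ge s^N$, for some $N$ and all small $s>0$. This contradicts (13), because $\Gamma$ vanishes faster than every power.

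ii) Condition (1) fails, so Theorem 3.5 covers $\mu>1$. Let $\mu=1$. For small $t$ we have $\gamma(t)=(\log(1/t))^{-1/p}$, hence $\sigma(t)=t$. Since $0\neq w_j\to0$, Proposition 3.1 i) at level $0$ shows that $f(z^j)$ decays exponentially. Therefore $R_j\le\gamma(f(z^j))=O(j^{-1/p})$ and $\sum R_j^2<+\infty$. The $\xi_j$ in (16) are centered, so $\omega_j$ converges almost surely. □

### 4.3 How the strength of resistance to change affects the speed of habituation

In [6, Section 4.4], a comparison of upper bounds suggests that stronger resistance, that is, smaller $\alpha$, slows habituation. For trial and error at a minimizer with a definite leading term, we can compute the exact exponents. The idea of deriving power learning curves from random search is due to Muth [26].

**Proposition 4.2.** *Let Assumption 3.1 hold and let $\Gamma[u]=u^\alpha$, $\alpha>1$. Let $f$ be subanalytic, and analytic near a point $\bar x\ne x^0$. Suppose that the first nonzero Taylor term of $f-f(\bar x)$ at $\bar x$ is a positive definite form of degree $\ell$. Put $\bar\alpha:=\min\{\alpha,\ell\}$. Almost surely on the event $x^k\to\bar x$,*

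$$\lim_{k\to+\infty}\frac{\log q(\bar x,x^k)}{\log k}=-\frac{\bar\alpha-1}{(n+1)(\ell-1)-(\bar\alpha-1)}. \tag{18}$$

*If $\alpha<\ell$, then moreover $j^{(\alpha-1)/(\ell-\alpha)}q(\bar x,z^j)$ stays between two positive random constants for $j\geq1$.*

*Proof.* Write $\varrho=\|x-\bar x\|$, $t=f(x)-f(\bar x)$ and $d=\varrho^{(\ell-1)/(\bar\alpha-1)}$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants. On a small ball around $\bar x$,

$$t\asymp\varrho^\ell,\qquad\|\nabla f\|\asymp\varrho^{\ell-1},\qquad\|\nabla^2f\|\lesssim\varrho^{\ell-2},\qquad d\le\varrho.$$

Let $U$ be the part of this ball where $t$ is below a sufficiently small constant, and let $x\in U\setminus\{\bar x\}$. For $y\in W^+(x)\cap U$, we have $\|y-\bar x\|\lesssim\varrho$ and

$$\|y-x\|^\alpha\lesssim f(x)-f(y)\lesssim\varrho^{\ell-1}\|y-x\|.$$

Hence

$$\|y-x\|\lesssim d,\qquad f(x)-f(y)\lesssim\varrho^{\ell-1}d. \tag{19}$$

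Conversely, fix a small $\varepsilon>0$ and consider the ball of radius $\varepsilon d/2$ centered at $x-\varepsilon d\nabla f(x)/\|\nabla f(x)\|$. On it the gain is $\gtrsim\varepsilon\varrho^{\ell-1}d$, while the resistance is $\lesssim\varepsilon^\alpha\varrho^{\ell-1}d$. So this ball lies in $W^-(x)\cap U$.

Define $b$ by $\ell b=(n+1)(\ell-1)/(\bar\alpha-1)-1$, so that $\varrho^{\ell-1}d^{n+1}\asymp t^{1+b}$. Put $t_k=f(x^k)-f(\bar x)$. Fix $k_0$, and let $I_k$ be the indicator of $x^{k_0},\dots,x^k\in U$; products with $I_k=0$ are taken to be zero. Almost surely $x^k\ne\bar x$ for all $k$. For $0<\delta<1$, the ball above gives a constant $c_\delta>0$ with

$$\mathbb E[I_{k+1}t_{k+1}^\delta\mid\mathcal F_k]\le I_k\big(t_k^\delta-c_\delta t_k^{b+\delta}\big).$$

Thus $\sum I_kt_k^{b+\delta}<+\infty$ almost surely. By monotonicity, $t_k^{b+\delta}=O(1/k)$ on runs that stay in $U$.

For $0<b'<b$, there is a constant $C$ with

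$$\mathbb E[I_{k+1}t_{k+1}^{-b'}\mid\mathcal F_k]\le I_kt_k^{-b'}+C.$$

If $\alpha<\ell$, this follows from (19), since the gain is then at most $t/2$. If $\alpha\ge\ell$, then $\ell b'<n$, and it follows from $\int_Ut^{-b'}<+\infty$. Condition on $\mathcal F_{k_0}$, and apply Markov's inequality and the Borel-Cantelli lemma along $k=2^i$. By monotonicity, $t_k^{-b'}=O(k^{1+\delta})$ on runs that stay in $U$. Letting $\delta\downarrow0$ and $b'\uparrow b$, we get $\log t_k/\log k\to-1/b$, which is (18).

Finally, let $\alpha<\ell$. The upper bound for $q(\bar x,z^j)$ follows from Theorem 3.1 ii) and Theorem 3.3, with $\theta=1-1/\ell$. By (19), one change in $U$ decreases $t$ by $O(t^{1+e})$, where $e=(\ell-\alpha)/(\ell(\alpha-1))$. So $t^{-e}$ grows by a bounded amount at each change, which gives the lower bound. □

At a nondegenerate minimizer, the distance to the habit after $k$ trials is therefore $k^{-(\alpha-1)/(n+2-\alpha)+o(1)}$ for $1<\alpha\le2$, and $k^{-1/n+o(1)}$ for $\alpha\ge2$. Weakening the resistance strictly improves the exponent up to $\alpha=2$, and leaves it unchanged afterwards.

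## 5 Conclusion

For subanalytic objectives, quasi distances comparable with the norm and trials satisfying Assumption 3.1, convex resistance functions fall into three classes. If $\Gamma'[0]>0$, every succession of worthwhile changes converges. If $\Gamma'[0]=0$ and $\log(1/\Gamma)$ is integrable at $0$, divergent successions can occur, but almost every bounded run converges. Its limit is a variational trap within the search radius when $f$ is continuous on a domain with dense interior. If $\log(1/\Gamma)$ is not integrable, an arbitrarily small asymmetry of the costs can make almost every run circle forever.

Two questions remain open. The first is to find the sharp condition for convergence, rather than finite length, when $q$ is Euclidean and the trials are uniform. The second is to determine the best exponent in measure at critical points that are not strict local minimizers.
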